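# Gyro-Free Attitude Acquisition from Any Initial Spin at Any Sampling Rate under Small Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Velocity-free attitude controllers can lose their global guarantees under sampling, because a body that turns once per sample looks like a body at rest. This paper shows that sampling nevertheless places no limit on the spin from which a fully actuated rigid body can be recovered without a gyroscope. The sampling period and the bound on the held torque are arbitrary positive numbers. First, for an undisturbed body with inertia within known bounds, a fixed number of exact attitude samples under almost any torque sequence determines the inertia and the angular velocity, however large. Second, for known inertia, a deterministic controller acquires any known, sufficiently slow reference from every initial state. It tolerates a small noise level independent of the initial spin. If two principal moments coincide, it also tolerates a fixed small disturbance and takes time at most linear in the initial rate. Otherwise the time is polynomial and the tolerated disturbance is inverse polynomial. Third, for unknown inertia within known bounds and no disturbance, a randomized controller acquires any constant attitude almost surely, again under a fixed small noise level.

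## I. Introduction

A spacecraft that has lost its gyroscopes must recover from a tumble using attitude measurements alone. In continuous time this problem is well understood. Solutions include angular velocity observers [2], [3], passivity-based filters [4], and hybrid controllers with global convergence [5], [6].

Hashim [1] pursues a more demanding goal: velocity-free tracking from any initial condition, with a guaranteed error envelope, using noisy sensors at a low sampling rate. The theorems of [1] are stated in continuous time, while noise and sampling are examined by simulation. This gap cannot be closed by a discretization argument. At every sampling rate there are spinning motions that the discrete algorithm of [1] never corrects (Section V).

Existing designs avoid the difficulty by relating the sampling rate to the speed. General sampled-data theory gives semiglobal practical stability under sufficiently fast sampling [7]. The digital attitude controller of [8] measures the angular velocity, and its admissible period depends on the state. Detumbling designs impose a Nyquist condition on the tumbling rate [9]. Recent velocity-free funnel controllers use continuous measurements [10] or a sufficiently small delay [11]. For linear systems, aliasing can be removed by nonuniform sampling [12]. To the author's knowledge, no earlier gyro-free attitude controller is proved to converge from every initial state at a fixed sampling period.

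This paper gives such controllers for every sampling period and every positive torque bound. The contributions are as follows.

1) For an undisturbed body with inertia within known bounds, finitely many exact samples determine the inertia and the state, with no bound on the speed (Theorem 1).
2) For known inertia and slow references, a deterministic controller achieves global acquisition under a fixed small noise level. Bounds on the time and the tolerated disturbance are given in terms of the initial rate (Theorem 2).
3) For unknown inertia within known bounds, a constant reference and no disturbance, a randomized controller achieves global acquisition almost surely under a fixed small noise level (Theorem 3).

The main difficulty is to make the noise tolerance independent of the initial spin, since the signal that separates two aliases fades as they become faster. The controllers therefore do not estimate the speed of a fast body. They search until a geometric test certifies that the body is slow.

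Several ingredients are borrowed. Generic distinguishing inputs and the dimension count go back to Sussmann [13] and Sontag [14], and regulation by identifying and then steering appears in [15]. Alternating trials of growing length come from linear search [16]. Rigid bodies under constant body-fixed torque, and their averaging across separatrices, are classical subjects [17], [18]. The recurrence criterion is the Dirichlet principle [19]. The versions needed here are proved below.

Section II gives the model. Section III defines the performance objective and the speed certificate. Section IV presents the observer and the controllers. Section V gives an example, and Section VI concludes.

## II. Problem Formulation

### A. Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or spectral norm, $\mathbf e_1,\mathbf e_2,\mathbf e_3$ is the standard basis, and $[a]_\times b=a\times b$. Positive constants $C,c$ may change between occurrences. They never depend on the initial attitude or angular velocity.

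Let $\mathcal J$ be the set of symmetric matrices with eigenvalues in $[\underline J,\overline J]$, where $\underline J>0$. A body is *triaxial* if its principal moments are distinct and *symmetric* otherwise. It is *spherical* if all three coincide.

### B. Measurements and Dynamics

The attitude $R\in\mathbb{SO}(3)$ and angular velocity $\Omega$ satisfy

$$\dot R=R[\Omega]_\times,\qquad J\dot\Omega=[J\Omega]_\times\Omega+\tau+d,\tag{1}$$

where $J\in\mathcal J$ and $d$ is a bounded measurable disturbance. Fix $h>0$ and $\bar\tau>0$. The controller receives reconstructed attitudes $Y_k\in\mathbb{SO}(3)$ and applies held torques:

$$\eta_k:=|Y_k-R(kh)|,\qquad \tau(t)=\tau_k\ \text{ on }[kh,(k+1)h),\qquad|\tau_k|\le\bar\tau.\tag{2}$$

The only measurements available for $\tau_k$ are $Y_0,\dots,Y_k$. The noise is arbitrary apart from a bound on $\eta_k$.

**Assumption 1.** The reference $\dot R_d=R_d[\Omega_d]_\times$ is known in advance. Its rate $\Omega_d$ is continuous and piecewise $C^1$, with $|\Omega_d|,|\dot\Omega_d|\le\omega_0$.

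Rescaling time preserves (1) and $J$, so we take $h=1$ unless stated otherwise. Put $m=J\Omega$, $L=Rm$, $\mathfrak m=m/|m|$ and $\mathfrak l=L/|L|$. Then

$$\dot L=R(\tau+d),\qquad \tfrac{d}{dt}|m|=\mathfrak m^\top(\tau+d),\qquad|\dot{\mathfrak l}|\le|\tau+d|/|m|.\tag{3}$$

In particular, solutions exist for all time. Write $X=(J,R,m)$ and $\mathcal K_r=\{X:J\in\mathcal J,\ |m|\le r\}$.

A *word* is a finite torque sequence $w=(\tau_0,\dots,\tau_{n-1})$. Its *impulse* is $\sum|\tau_k|$. A run of zero torques is a *coast*. For $d=0$, let $\mathcal S_w(X)=(R(0),\dots,R(n))$ be the samples produced by $w$ from $X$. This map is real analytic in $(w,X)$.

### C. Normal Forms

For a symmetric body take $J=\mathrm{diag}(A,A,A_3)$. Put $\lambda=1/A_3-1/A$, $\nu=\lambda m_3$, $z=m_1+\mathrm im_2$ and $f=\tau+d$. Then

$$\dot m_3=f_3,\quad \dot z=-\mathrm i\nu z+f_1+\mathrm if_2,\quad \dot R=[L/A]_\times R+\nu R[\mathbf e_3]_\times.\tag{4}$$

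For a triaxial body take $J_1<J_2<J_3$, and put $k_1=(J_3-J_2)/J_1$, $k_2=(J_3-J_1)/J_2$, $k_3=(J_2-J_1)/J_3$. The coordinates

$$x=(\sqrt{k_2k_3}\,\Omega_1,\ -\sqrt{k_1k_3}\,\Omega_2,\ \sqrt{k_1k_2}\,\Omega_3)$$

satisfy

$$\dot x_1=x_2x_3+v_1,\quad\dot x_2=-x_1x_3+v_2,\quad\dot x_3=x_1x_2+v_3,\tag{5}$$

where $v$ is an invertible diagonal matrix times $\tau+d$. With $p=x_3+x_1$, $q=x_3-x_1$, $a=v_3+v_1$ and $b=v_3-v_1$,

$$\dot p=x_2p+a,\qquad\dot q=-x_2q+b.\tag{6}$$

Define $P=x_1^2+x_2^2$, $Q=x_2^2+x_3^2$ and $D=Q-P=pq$. Then

$$\dot P=2(v_1x_1+v_2x_2),\quad \dot Q=2(v_2x_2+v_3x_3),\quad\dot D=2(v_3x_3-v_1x_1).\tag{7}$$

The norm $\|x\|=\max(\sqrt P,\sqrt Q)$ changes at rate at most $|v|$.

The planes $p=0$ and $q=0$ cut space into four *wedges* $\pm\mathcal C_3,\pm\mathcal C_1$, where $\mathcal C_3=\{x_3\ge|x_1|\}$ and $\mathcal C_1=\{x_1\ge|x_3|\}$. System (5) is invariant under exchanging components 1 and 3 of $x$ and $v$, and under negating both components. These symmetries move any wedge to $\mathcal C_3$.

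On $\mathcal C_3$ define $\alpha=\arcsin(x_2/\sqrt Q)$ for $Q>0$, and $\mu=\operatorname{arsinh}(x_1/\sqrt D)$ for $D>0$. Differentiation gives

$$\dot\alpha=-x_1+\frac{v_2x_3-v_3x_2}{Q},\qquad\dot\mu=x_2+\frac{v_1x_3-v_3x_1}{D}.\tag{8}$$

Finally, in either principal frame, $\iota=\mathrm{diag}(1,-1,1)$ reverses time. If $m(t)$ is an undisturbed solution with torque $\tau(t)$, then $\iota m(-t)$ is one with torque $-\iota\tau(-t)$.

**Lemma 1.** Let $d=0$.

(a) Without a torque bound, any $m$ can be taken to $0$ in three samples, and $0$ to any $m$ in three samples.

(b) For all $r,\epsilon>0$ there is $n_s$ such that every $X\in\mathcal K_r$ can be taken to rest, at any prescribed attitude, by a word of length $n_s$ with entries of norm less than $\epsilon$.

*Proof.* (a) In (4), first cancel $m_3$ and then cancel $z$.

In (5), suppose $q(0)>0$ and take $a=v_2=0$. For $b=0$ we have $q(1)>0$. For $b<0$, the derivative of $P+Q$ is $qb<0$ while $q>0$. Hence $\dot q\le P(0)+Q(0)+b$ during that time. For very negative $b$, therefore, $q$ vanishes before time 1 and then stays negative. Some intermediate $b$ gives $q(1)=0$. The case $q(0)<0$ is the same with the opposite sign.

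Next take $b=v_2=0$, which keeps $q=0$, and cancel $p$ in the same way. Then cancel $x_2$ using $v_2$. Time reversal gives the second claim.

(b) Every nonzero free motion has $\int_0^1\Omega\,dt\ne0$. Indeed, in (5) the variables $p,q$ keep their signs, and $\Omega$ is constant if both vanish. In (4), $m_3$ is constant, and $\Omega$ is constant if $m_3=0$.

The kinetic energy changes over one sample by $\tau^\top\int_0^1\Omega\,dt$. So an arbitrarily small torque decreases it, and the same torque works for nearby $(J,m)$. By compactness, any neighborhood of $m=0$ is reached from $\mathcal K_r$ in a bounded number of samples.

At rest, the linearization is a sampled double integrator, which is controllable in two steps. By the implicit function theorem, a sufficiently slow body can be stopped at any nearby attitude by small torques, uniformly over $\mathcal J$. Chain boundedly many such moves and pad with zeros. ∎

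## III. Guaranteed Performance

**Remark 1.** Suppose a deterministic controller leaves a body at rest at a constant target. Then it also applies zero torque to a body that starts there and spins about a principal axis at rate $2\pi/h$. Global convergence is thus incompatible with Lyapunov stability from time zero. For this reason the envelope below starts at a time announced by the controller.

Let $\tau_d=J\dot\Omega_d-[J\Omega_d]_\times\Omega_d$, using right derivatives. For $t\in[k,k+1)$ put

$$e(t)=|R-R_d|+|\Omega-\Omega_d|,\qquad\Delta(t)=\eta_k+|d(t)|+|\tau_d(t)-\tau_d(k)|.$$

The controller *acquires the reference at time $T$* if it announces this at $T$ and, for all $t\ge T$,

$$e(t)\le c_1\exp(-c_0(t-T))+c_1\sup_{T\le t'\le t}\exp(-c_0(t-t'))\Delta(t').\tag{9}$$

The constants $c_0,c_1>0$ must be independent of the initial state. Thus $e\to0$ whenever $\Delta\to0$. For a constant reference without noise or disturbance, convergence is exponential.

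Near the reference, write $R=R_d\exp[\xi]_\times$ and $Y_k=R_d(k)\exp[y_k]_\times$. Let

$$\mathsf A=\begin{bmatrix}I&I\\0&I\end{bmatrix},\qquad\mathsf B=\begin{bmatrix}I/2\\I\end{bmatrix},\qquad\mathsf C=\begin{bmatrix}I&0\end{bmatrix}.$$

Choose $\mathsf F,\mathsf G$ so that $\mathsf A+\mathsf{BF}$ and $\mathsf A-\mathsf{GC}$ are Schur. With an inertia estimate $\hat J$ and $\hat\chi_T=0$, set

$$\tau_k=\tau_d(k)+\hat J\mathsf F\hat\chi_k,\qquad\hat\chi_{k+1}=(\mathsf A+\mathsf{BF})\hat\chi_k+\mathsf G(y_k-\mathsf C\hat\chi_k).\tag{10}$$

The term $\tau_d$ is available if $J$ is known or the reference is constant.

**Lemma 2.** There is $\epsilon_1>0$, depending on $\mathcal J$ and $\bar\tau$, with the following property. If $e(T)$, $|\hat J-J|$, $\omega_0$, $\eta_k$ and $|d|$ are all at most $\epsilon_1$, then (10) respects the torque bound and (9) holds.

*Proof.* Let $\zeta_k=(\xi(k),\Omega(k)-\Omega_d(k),\hat\chi_k)$. Integrating (1) over one sample gives, for small $\zeta_k$,

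$$\zeta_{k+1}=\mathsf A_c\zeta_k+O\Big((\epsilon_1+|\zeta_k|)|\zeta_k|+\sup_{[k,k+1)}\Delta\Big).$$

Here $\mathsf A_c$ is Schur by linear separation, and $\Delta,|\tau_d|=O(\epsilon_1)$. Take a norm in which $\mathsf A_c$ contracts. For small $\epsilon_1$, a small ball is invariant, the torque is admissible on it, and the norm of $\zeta_k$ contracts up to $C\sup_{[k,k+1)}\Delta$. Iterate, and use $e(t)\le C(|\zeta_k|+\sup_{[k,t]}\Delta)$ between samples. ∎

To start (10), the controller needs evidence that it is not observing an alias. Let $\Sigma$ be the 4-sphere of traceless symmetric matrices of unit Frobenius norm. For $\ell\in\mathbb S^2$ and $S\in\Sigma$, put $g_{\ell,S}(R)=\ell^\top RSR^\top\ell$. Define the *spread* of an attitude sequence by

$$\operatorname{sp}(R_0,\dots,R_n)=\min_{\ell,S}\max_k|g_{\ell,S}(R_k)-g_{\ell,S}(R_0)|.\tag{11}$$

Each $g_{\ell,S}$ is 2-Lipschitz, so noise of size $\eta$ changes the spread by at most $4\eta$.

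**Lemma 3 (speed certificate).** For every inertia and every solution of (1),

$$|m(0)|\operatorname{sp}(R(0),\dots,R(n))\le8\mathcal I,\qquad\mathcal I=\int_0^n|\tau+d|\,dt.$$

*Proof.* The spread is at most 2, so assume $|m(0)|>2\mathcal I$. Then $|m|\ge|m(0)|/2$ throughout.

Let $S$ be the normalized traceless part of $J^{-1}$, or any element of $\Sigma$ if $J$ is spherical. Free motion conserves $\mathfrak m^\top S\mathfrak m$. Hence this quantity has derivative at most $2|\tau+d|/|m|$ in modulus, and it changes by at most $4\mathcal I/|m(0)|$.

Take $\ell=\mathfrak l(0)$. By (3), $|R^\top\ell-\mathfrak m|=|\ell-\mathfrak l|\le2\mathcal I/|m(0)|$. So $g_{\ell,S}(R)$ differs from $\mathfrak m^\top S\mathfrak m$ by at most $4\mathcal I/|m(0)|$, and the two agree at time 0. ∎

## IV. Observer-based Controller with Global Convergence

### A. Full State Observer without a Speed Bound

Call a word $w$ *revealing* if, on all of $\mathcal J\times\mathbb{SO}(3)\times\mathbb R^3$, the map $\mathcal S_w$ is injective and $\operatorname{sp}\mathcal S_w>0$. After $w$ is applied, the observer returns any $\hat X$ in this set that minimizes

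$$\max_k|Y_k-\mathcal S_w(\hat X)_k|\tag{12}$$

to within a tolerance $\eta$.

**Theorem 1.** There is an integer $n\ge6$, depending only on $\overline J/\underline J$, such that the following hold for every sampling period.

1) Almost every word in $\mathbb R^{3n}$ is revealing. In particular, there are revealing words with arbitrarily small entries.
2) For each revealing word and all $r,\epsilon>0$, there is $\eta>0$ such that $|\hat X-X|\le\epsilon$ whenever the true initial state $X$ lies in $\mathcal K_r$ and the noise, disturbance and fitting tolerance are at most $\eta$.

*Proof.* Enlarge $\mathcal J$ to the open set of matrices with eigenvalues in $(\underline J/2,2\overline J)$. Steps 1 and 2 ignore the torque bound.

*Step 1: a tour with small impulse.* Fix a finite $1/8$-net of $\mathbb{SO}(3)$. The range of $g_{\ell,S}$ is the interval between the extreme eigenvalues of $S$, which has length greater than 1. So every sequence containing the net has spread at least $1/4$.

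A body at rest can be turned about a principal axis, through any angle in $[-\pi,\pi]$, by a pulse, $M-1$ zeros and the opposite pulse. The impulse is at most $4\pi\overline J/M$. Using Euler angles, we obtain a rest-to-rest *tour* of the net with length at most $CM$ and impulse at most $C\overline J/M$. Here $C$ is absolute.

*Step 2: distinguishing in a fixed number of samples.* Given $X$, stop it by Lemma 1(a), perform the tour, coast for one sample, and apply one arbitrary torque $\tau$. These words have length at most some $n_b$ depending only on $M$, and we pad them to that length. They make every $g_{\ell,S}$ nonconstant on the samples of $X$.

Suppose $X'$ produces the same samples for every $\tau$. Lemma 3, applied to the tour, shows that the second body has $|\Omega'|\le C\overline J/(\underline JM)$ during the coast. If it is moving, then $\mathfrak l'$ is constant and $\omega=R'\Omega'$ satisfies

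$$\mathfrak l'^\top\omega=\Omega'^\top J'\Omega'/|m'|\ge\underline J|\omega|/(4\overline J).$$

Its attitude increment over the coast is $I+[\int\omega]_\times+O((\int|\omega|)^2)$. This differs from $I$ once $M$ is large in terms of $\overline J/\underline J$, whereas the first body does not move.

So both bodies are at rest at the same attitude. Their next rotation vectors are $J^{-1}\tau/2+o(|\tau|)$ and $J'^{-1}\tau/2+o(|\tau|)$, which gives $J=J'$. Backward uniqueness gives $X=X'$. Thus some word of length $n_b$ distinguishes any two distinct states.

*Step 3: one word for all states.* Let $\mathcal M$ be the disjoint union of the analytic manifolds $\{(X,X'):X\ne X'\}$ and $\{(X,\ell,S)\}$. Its dimension is at most 24. A word *resolves* a pair if their samples differ. It resolves a triple if $g_{\ell,S}$ is nonconstant on the samples. The unresolved points are the zeros of a sum of squares $F_w$, jointly analytic in the word and the point.

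Suppose the zeros of $F_w$ are covered by countably many connected analytic submanifolds of dimension at most $j$. Choose one point in each. Distinct states remain distinct after $w$, so Step 2 gives, for each chosen point, a continuation of length $n_b$ that resolves it. By analyticity, almost every continuation $w'$ resolves all the chosen points. Then $F_{ww'}$ vanishes identically on none of the submanifolds.

The zeros of a nonzero analytic function on a connected manifold are covered by countably many connected analytic hypersurfaces. Indeed, each zero has finite order, so in a chart it is a regular zero of some partial derivative. Thus each continuation lowers $j$ by one, and no zeros remain after 25 continuations.

The words that leave a zero form a $\sigma$-compact set, which is measurable. Fubini's theorem proves 1) with $n=25n_b$.

*Step 4: robustness.* By compactness, $\operatorname{sp}\mathcal S_w\ge s>0$ on $\mathcal K_r$. The true state has residual $O(\eta)$ in (12), so $\mathcal S_w(\hat X)-\mathcal S_w(X)=O(\eta)$. For small $\eta$, the spread of $\mathcal S_w(\hat X)$ is at least $s/2$. Lemma 3 then places $\hat X$ in a fixed $\mathcal K_{r'}$ with $r'\ge r$. On that compact set the inverse of $\mathcal S_w$ is uniformly continuous. ∎

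### B. Observer-based Controller

The controller runs a search, specified below, until an *alarm* rings. The alarm rings when the last $n+1$ measurements have spread at least a threshold $s>0$.

Given finitely many revealing words and a radius $r$, call $s$ *tuned* to them on $\mathcal K_r$ if $\operatorname{sp}\mathcal S_w\ge2s$ there. Such an $s$ exists by compactness. For sufficiently small noise and disturbance, any of these words started in $\mathcal K_r$ rings the alarm by its end. The same holds for all sufficiently close words.

> **Algorithm 1: Gyro-free acquisition**
>
> 1. Run the search until the alarm rings.
> 2. Apply a fixed revealing word $w_0$ with entries of norm less than $\bar\tau$. Compute $\hat X$ from (12), with $\hat J=J$ if $J$ is known, and propagate it through $w_0$.
> 3. Apply the word of Lemma 1(b) that takes this estimate to rest at $R_d(T)$, where $T$ is the time at which that word ends.
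> 4. Announce acquisition at $T$ and apply (10) thereafter.

**Lemma 4.** Suppose $J$ is known or the reference is constant. For each $s>0$ there are $\epsilon_2>0$ and $n_c$ such that, if $\eta_k$, $|d|$, $\omega_0$ and the fitting tolerance are at most $\epsilon_2$, Algorithm 1 acquires the reference $n_c$ samples after the alarm.

*Proof.* Take $\epsilon_2\le\min(1,s/8)$. By Lemma 3, $|m|\le(1+16/s)n(\bar\tau+1)$ at the alarm, whatever happened earlier. By Theorem 1, the estimate is arbitrarily accurate for small $\epsilon_2$. The propagated estimate therefore lies in a fixed compact set, and the steering word has a fixed length.

Solutions over that horizon depend uniformly continuously on $X$ and $d$. Hence $e(T)\le\epsilon_1$ and $|\hat J-J|\le\epsilon_1$ for small $\epsilon_2$. Lemma 2 applies. ∎

It remains to design searches that ring the alarm.

**Theorem 2.** Let $J$ be known, and let $h,\bar\tau>0$ be arbitrary. There are constants $\eta_0,\delta_0,\omega_0,C>0$ and a deterministic controller of the form (2) with the following properties. They hold for every initial state, every noise with $\eta_k\le\eta_0$, and every reference satisfying Assumption 1.

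1) If the body is symmetric and $|d|\le\delta_0$, the reference is acquired at a time $T\le C(1+|\Omega(0)|)$.
2) If the body is triaxial and $|d|\le\delta_0(1+|\Omega(0)|)^{-18}$, the reference is acquired at a time $T\le C(1+|\Omega(0)|)^{27}$.

The controller uses no bound on $\Omega(0)$.

The linear order in 1) is optimal by (3), even with a gyroscope. The exponents in 2) are not optimized. The next two subsections prove the theorem.

### C. Search for a Symmetric Body

Put $\gamma=\bar\tau/2$, $\nu_0=\min(1/100,|\lambda|\gamma)$ and $\vartheta=\min(A,\gamma/100)$. Define the probe

$$w_p=(0,0,\vartheta\mathbf e_1,0,0,\vartheta\mathbf e_2,0,0),$$

and append $(\vartheta\mathbf e_3,0,0)$ if $\lambda=0$.

**Lemma 5.** For every $\epsilon>0$ there are $r,\eta>0$ with the following property. Consider two motions under $w_p$, with disturbances at most $\eta$, whose samples differ by at most $2\eta$. If $|m(0)|,|m'(0)|\ge r$ and $|\nu(0)|\le\nu_0$, then

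$$|\nu'(0)-\nu(0)|\le\epsilon,\qquad\min_\pm|\mathfrak l'(0)\mp\mathfrak l(0)|\le\epsilon.$$

*Proof.* For either motion put $\ell=\mathfrak l(0)$, $\phi=\int_0^t\ell^\top L/A$ and $\psi=\int_0^t\nu$. We first show

$$R(t)=\exp(\phi[\ell]_\times)R(0)\exp(\psi[\mathbf e_3]_\times)+O(1/r).\tag{13}$$

By (4), $U=\exp(-\phi[\ell]_\times)R\exp(-\psi[\mathbf e_3]_\times)$ satisfies $\dot U=[u]_\times U$, where $u=\exp(-\phi[\ell]_\times)L_\perp/A$ and $L_\perp=L-\ell\ell^\top L$. The quantities $L_\perp,\dot L_\perp,\ddot\phi$ are bounded, and $\dot\phi\ge cr$. Integration by parts gives $\int_0^tu=O(1/r)$. A second integration by parts gives $U(t)-U(0)=O(1/r)$, which is (13).

Suppose the lemma fails along a sequence with $r\to\infty$ and $\eta\to0$. Pass to limits of the initial attitudes, the unit vectors, and the sampled phases modulo $2\pi$. Let $\nu\in\mathbb R$ and $\nu'\in[-\infty,\infty]$ be the limits of $\nu(0)$ and $\nu'(0)$. The two limiting sample sequences coincide.

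Since $\ddot\phi=\mathfrak m^\top\tau/A+o(1)$, the limiting increments of $\phi$ are constant on each coast. Across the $i$th pulse they jump by

$$\Gamma_i=\lim\frac{\vartheta}{A}\int_{\text{pulse }i}\mathfrak m_i\,dt,\qquad|\Gamma_i|\le1.$$

If $\lambda=0$, then $\mathfrak m$ is constant in the limit, so some $\Gamma_i$ is nonzero. Some $R(k+1)R(k)^\top$ is therefore a nontrivial rotation about $\ell$. Hence $\ell'=\pm\ell$, while $\nu=\nu'=0$. This is a contradiction.

Let $\lambda\ne0$. In the limit, $\mathfrak m_3=0$ and $\mathfrak m_1+\mathrm i\mathfrak m_2=z_0\exp(-\mathrm i\nu t)$ with $|z_0|=1$. Both pulses end by time 6, so $\max_i|\Gamma_i|\ge0.6\,\vartheta/A$. On some coast the increment of $\phi$ is therefore outside $\pi\mathbb Z$.

The three samples of $R\mathbf e_3$ on that coast are distinct points of the great circle normal to $\ell$. Their differences are also normal to $\ell'$, so $\ell'=\pm\ell$. Now (13) gives $\phi'\equiv\pm\phi$ and $\psi'\equiv\psi$ modulo $2\pi$ at all samples. Thus $\Gamma_i'=\pm\Gamma_i$.

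By (4), $|\Gamma_i'|\le2\vartheta/(A|\nu'|)$, which forces $|\nu'|<4$. Since $\psi'(1)\equiv\psi(1)$, we obtain $\nu'=\nu$, again a contradiction. ∎

Fix a small $\epsilon$ and take $r,\eta$ from Lemma 5, enlarging $r$ so that $1/r\le\epsilon$. Choose a revealing word $w_t$ with impulse at most $\epsilon$, and tune $s$ to it on $\mathcal K_{r+1}$.

Each search *cycle* consists of $w_t$, then $w_p$, then one action sample. The cycle is *locked* if the measurements during $w_p$ fit, within $\eta$, some motion with disturbance at most $\eta$, $|m(0)|\ge r$ and $|\nu(0)|\le\nu_0$. In that case let $\hat\nu,\hat\ell$ be the values $\nu(0),\mathfrak l(0)$ of such a motion. Replace $\hat\ell$ by $-\hat\ell$ if that is closer to the previous estimate. The action is

$$\tau_k=\begin{cases}\sigma(\nu_0/\lambda)\mathbf e_3,&\text{if not locked},\\-(\hat\nu/\lambda)\mathbf e_3+\sigma\gamma(I-\mathbf e_3\mathbf e_3^\top)Y_k^\top\hat\ell,&\text{if locked}.\end{cases}\tag{14}$$

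For $\lambda=0$, use $0$ and $\sigma\gamma Y_k^\top\hat\ell$, respectively. The sign $\sigma$ equals $(-1)^i$ for $4^i$ consecutive cycles, $i=0,1,\dots$. This schedule restarts at the first lock.

*Proof of Theorem 2, part 1).* Suppose a scalar moves in direction $\sigma$ by between $3/4$ and $5/4$ units per cycle. After the $i$th run, its total displacement has sign $(-1)^i$ and size at least $(3/4-5/12)4^i=4^i/3$. It therefore passes any point at distance $N$ within $O(1+N)$ cycles.

Until the alarm, $|m|\ge r$ at the start of every probe. In unlocked cycles, $\nu$ moves as just described with unit $\nu_0$, provided $\epsilon$ and $\delta_0$ are small. It cannot jump over $[-\nu_0,\nu_0]$, and a probe started in that interval locks. So a lock occurs within $O(1+|m(0)|)$ cycles. If $\lambda=0$, it occurs at once.

By Lemma 5, a locked action leaves $|\nu|=O(\epsilon+\delta_0)$, so all later cycles are locked. By (3), $\mathfrak l$ moves by $O(\epsilon)$ per cycle. Hence $\hat\ell=\sigma_0\mathfrak l+O(\epsilon)$ for one fixed unknown sign $\sigma_0$.

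During a locked action, $\mathfrak m$ turns by at most $1/100+O(\epsilon+\delta_0)$, and $\mathfrak m_3=O(\epsilon)$ if $\lambda\ne0$. The probe has impulse at most $3\gamma/100$. By (3), for small $\epsilon,\eta_0,\delta_0$, the scalar $\sigma_0|m|$ therefore moves as described with unit $\gamma$.

Since $|m|$ cannot become negative, the alarm rings within $O(1+|m(0)|)$ further cycles. Lemma 4 completes the proof. ∎

### D. Search for a Triaxial Body

This search first speeds the body up until it spins nearly about $\mathbf e_1$ or $\mathbf e_3$. It then brakes the spin with a torque *perpendicular* to that axis.

**Lemma 6 (sorting).** Let $|v-\bar v|\le1/4$, where $\bar v=(1,\bar v_2(t),2)$ and $|\bar v_2|\le1$.

(a) If $x(t_0)$ lies in $\mathcal C_1$ or $\mathcal C_3$ with $|D|\ge50$, it stays in that wedge, and $\sqrt{|D(t)|}\ge4+(t-t_0)/8$.

(b) There is an absolute integer $K$ such that the following holds for all sufficiently large $r_0$ and all $N>0$. Let $\bar v_2=(-1)^i$ on $[10^iN,10^{i+1}N)$. If $\|x(N)\|\le N$ and $\|x\|\ge r_0$ on $[N,KN]$, then the hypothesis of (a) holds at some $t_0\in[N,KN]$.

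*Proof.* Move the current wedge to $\mathcal C_3$ by symmetry. Then $\{|\bar v_1|,|\bar v_3|\}=\{1,2\}$. The sign $\sigma=\operatorname{sgn}\bar v_3$ is positive exactly when the original wedge is $\mathcal C_1$ or $\mathcal C_3$.

Put $H=D/2-\bar v_1\alpha$, so that $|H-D/2|\le\pi$. Since $|v|\le3$, equations (7) and (8) give $\sigma\dot H\ge x_3/2-6/\|x\|$. Call a state *critical* if $x_3\|x\|\le24$. At all other states,

$$\sigma\dot H\ge x_3/4\ge6/\|x\|.\tag{15}$$

If $H\ge20$, then $D\ge\max(H,33)$. Since $x_3,\|x\|\ge\sqrt D$, such a state is not critical, and $\sigma\frac{d}{dt}\sqrt H\ge1/8$. This proves (a).

For (b), note that $\|x(t)\|\le3t$. Call $[t_1,t_2]$ *short* if $t_2/t_1$ is bounded by an absolute constant. It suffices to cover the time before the hypothesis of (a) holds by boundedly many short intervals.

In the original coordinates $a,b>0$. By (6), $p$ and $q$ each change sign at most once. So there are at most three intervals on each of which the wedge is fixed. Consider one of them, moved to $\mathcal C_3$.

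At a critical state with $\pm x_2>0$,

$$\alpha=\pm\pi/2+O(r_0^{-2}),\qquad H=\mp\bar v_1\pi/2+O(r_0^{-2}).$$

These two bands of $H$ are disjoint. By (15), $\sigma H$ cannot cross the gap between them downward. Let $I_\pm$ run from the first to the last critical time with $\pm x_2>0$. Then $I_\pm$ contains no critical time of the other sign.

On each maximal noncritical subinterval of $I_\pm$, the change in $H$ is $O(r_0^{-2})$. So $\int x_3\,dt=O(r_0^{-2})$ there by (15), while (8) gives $|\dot\alpha|\le2x_3$. Hence $\alpha=\pm\pi/2+O(r_0^{-2})$ throughout $I_\pm$, and

$$\tfrac{d}{dt}\|x\|=v_2\sin\alpha+v_3\cos\alpha=\pm v_2+O(r_0^{-2}).$$

If the endpoint ratio of $I_\pm$ exceeded $10^3$, it would contain an interval $[t,10t]$ on which this derivative is at most $-1/2$. That contradicts $\|x(t)\|\le3t$. So $I_+$ and $I_-$ are short.

At most three intervals remain, and $\sigma H$ increases on each. Where $H\le30$, (15) gives $\sigma\dot H\ge2/t$ and $H\ge-\pi$, so that part is short. Where $H\ge30$, we have $D>50$, so necessarily $\sigma=-1$. There $\sqrt H$ starts at a value at most $3t_1$ and falls at rate at least $1/8$. That part is short too. ∎

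**Lemma 7 (braking).** There are absolute constants $\kappa_0,C>0$ such that the following holds for all sufficiently large $r_0$ and all $0<\kappa\le\kappa_0$. Suppose $x(0)\in\mathcal C_3$, $\|x(0)\|\ge r_0$, $P(0)\le\kappa D(0)$, and

$$|v-(1,1,0)|\le\delta:=\kappa/\|x(0)\|^2.$$

Then $\|x\|$ reaches $r_0$ within time $C\|x(0)\|^3$. Until then, $x\in\mathcal C_3$ and $P/D\le C(\kappa+\|x\|^{-2})$.

*Proof.* Work on the maximal interval where $r_0^2\le Q\le4Q(0)$ and $Q\le2D$. There $\alpha$ and $\mu$ are bounded. Put $\tilde Q=Q-2\mu$ and $\tilde D=D-2\alpha$. The quantities $x_3^2,Q,D,\tilde Q,\tilde D$ are all comparable. By (7) and (8),

$$\dot{\tilde Q}=-\frac{2x_3}{D}+O(\delta\sqrt Q),\qquad\dot{\tilde D}=-\frac{2x_3}{Q}+O(\delta\sqrt Q).\tag{16}$$

Since $\delta Q\le4\kappa$, we get $\dot{\tilde D}\le-c\tilde D^{-1/2}$. Also $Q\tilde D-D\tilde Q=O(Q)$, so

$$\Big|\frac{d}{dt}\log\frac{\tilde Q}{\tilde D}\Big|\le C(Q^{-5/2}+\delta Q^{-1/2})\le C(\tilde D^{-2}+\delta)|\dot{\tilde D}|.$$

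Integrating along the decreasing variable $\tilde D$ gives $\log(Q/D)\le C(\kappa+1/Q)<\log2$. Moreover, $Q\le2D(0)+4\pi<4Q(0)$. So the interval can end only at $Q=r_0^2$. Integrating the inequality for $\dot{\tilde D}$ bounds its length. ∎

We now choose the parameters in order.

- Fix $r_0$ for both lemmas.
- Under $v=(1,1,0)$, the vector $R\mathbf e_3$ cannot be constant on an interval. Otherwise $x_1=x_2=0$ there, contradicting (5). By compactness there is $\epsilon_0>0$ such that $R\mathbf e_3$ moves by at least $\epsilon_0$ within unit time from any state with $\|x\|\le r_0+3$. Take $\epsilon_0$ so that the same holds for $R\mathbf e_1$ under $v=(0,1,1)$.
- Suppose the conclusion of Lemma 7 holds and $\|x\|\ge r_1$. Then $|R\mathbf e_3-\mathfrak l|=|\mathbf e_3-\mathfrak m|\le C(\sqrt\kappa+1/r_1)$ and $|\dot{\mathfrak l}|\le C/r_1$. Choose $\kappa$ and $r_1>r_0$ so that $R\mathbf e_3$ then moves by at most $\epsilon_0/4$ in unit time, and likewise for axis 1.
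- Rescale time so that the sampling period is $1/(nM_0)$ for an integer $M_0$. This leaves (1) and (5) unchanged and multiplies the torque bound by $(nM_0)^2$. Take $M_0$ so large that commands $|v|\le3$ are admissible, and that the displacement $\epsilon_0$ above is visible at the samples up to an error $\epsilon_0/8$.
- Choose two revealing words whose entries, in $v$-coordinates, lie within $1/8$ of $(1,1,2)$ and $(1,-1,2)$, respectively. Tune $s$ to them on a set $\mathcal K_r$ containing $\{\|x\|\le r_1+3\}$.

Let $M$ and then $C_1$ be large integers. Put $N_1=1$ and $N_{j+1}=12(MK+C_1)N_j^3$. Stage $j$ has its own clock, starting at $N_j$, and three phases.

1. *Sort.* Until clock time $t_1=KN_j$, repeat the two words with the sign schedule of Lemma 6(b).
2. *Align.* Until $t_2=Mt_1$, command $v=(1,0,2)$.
3. *Brake.* For odd $j$, command $(1,1,0)$ and watch $Y_k\mathbf e_3$. For even $j$, command $(0,1,1)$ and watch $Y_k\mathbf e_1$. Divide time into unit windows. Stop after the first window in which the watched vector moves by at least $\epsilon_0/2$ from its value at the start of that window, or after $C_1N_j^3$ windows.

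*Proof of Theorem 2, part 2).* Let $\delta\le1/8$ bound the disturbance in $v$-coordinates, and consider the motion before the alarm. The stages before stage $j$ last at most $N_j/6$ in total. So stage $j$ starts with $\|x\|\le\|x(0)\|+N_j/2$. Let $j$ be the first index with $N_j\ge2\|x(0)\|$. Stages $j$ and $j+1$ then start with $\|x\|\le N_j$ and $\|x\|\le N_{j+1}$, respectively.

During sorting $\|x\|\ge r_0$, since otherwise the current word rings the alarm. By Lemma 6, the state enters $\mathcal C_1$ or $\mathcal C_3$ and stays there through alignment, with $|D(t_2)|\ge(t_2-t_1)^2/64$.

Move this wedge to $\mathcal C_3$. During alignment, (7) and (8) give $\dot P=-2\bar v_1\dot\alpha+O(1+\delta t)$. Hence

$$P(t_2)\le9t_1^2+Ct_2+C\delta t_2^2.$$

For large $M$ and small $\delta$, it follows that $P\le\kappa D$ and $D\ge\max(50,r_0^2)$ at $t_2$.

Suppose the watched axis is the axis of this wedge. Lemma 7 applies if $\delta\le\kappa/(3t_2)^2$, and for large $C_1$ the radius $r_0$ is reached before the timeout. For small noise and disturbance, braking stops no later than the window in which this happens. It does not stop in an earlier window on which $\|x\|\ge r_1$ throughout. So the stage ends with $\|x\|\le r_1+3$, and the first word of the next stage rings the alarm.

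Suppose instead that the other axis is watched. By symmetry, take $x\in\mathcal C_1$ and the command $(1,1,0)$. Then $\frac{d}{dt}|D|=2(v_1x_1-v_3x_3)\ge0$. The state remains in $\mathcal C_1$ with $|D|\ge50$. By Lemma 6(a), it stays in that wedge through the sorting and alignment of stage $j+1$. That stage watches the correct axis, so the preceding argument applies to it.

Finally, $N_j\le C(1+|\Omega(0)|)^3$, and so $N_{j+1}\le C(1+|\Omega(0)|)^9$. The assumed bound on $d$ gives $\delta\le\kappa/(3MKN_{j+1})^2$ for small $\delta_0$. The alarm rings by time $N_{j+2}\le C(1+|\Omega(0)|)^{27}$. Lemma 4 completes the proof. ∎

### E. Search for a Body of Unknown Inertia

Return to $h=1$. A *random word* consists of $n$ independent torques, each uniform in the ball of radius $\bar\tau$. A *random coast* has length uniform in $\{1,\dots,M\}$. A *round* is a random coast, a random word and another random coast. All choices are independent.

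**Theorem 3.** Let $h,\bar\tau>0$ be arbitrary, and let only the bounds $\underline J,\overline J$ on the inertia be known. There are $\eta_0>0$ and a randomized controller of the form (2) with the following property. For every $J\in\mathcal J$, every initial state and every constant reference, if $d=0$ and $\eta_k\le\eta_0$, the reference is acquired in finite time almost surely.

For a spherical body, random torques make $m$ a transient three-dimensional random walk. The next lemma shows that any asymmetry changes this.

**Lemma 8 (recurrence).** Let $d=0$, and let $\mathcal Z$ be a compact set of pairs $(J,m)$ with $J\in\mathcal J$ nonspherical. There are $k,M$ such that, from every pair in $\mathcal Z$, a random word followed by $k$ rounds gives $|m|<1$ at the end of some round with probability greater than $1/2$.

*Proof.* In Steps 1–3 fix $J$ and use its principal frame. This does not change the law of the torques.

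*Step 1: a reversible ideal chain.* Let $\Phi_w$ be the map on $m$ produced by $w$. It preserves Lebesgue measure, since Euler's equations are divergence free. Let $\mathsf W f=\mathbb E[f\circ\Phi_w]$. Time reversal gives $\mathsf W^*=\iota\mathsf W\iota$ on $L^2(\mathbb R^3)$.

Almost every free orbit of $m$ is a closed curve, which $\iota$ maps to itself. Let the *ideal coast* $\Pi$ move $m$ to a point of that curve chosen uniformly in time. On the remaining null set, let $\Pi$ fix $m$. Then $\Pi$ is an orthogonal projection with $\Pi\iota=\iota\Pi=\Pi$. The ideal round $\mathsf K=\Pi\mathsf W\Pi$ is therefore self-adjoint. For $f=\Pi f$,

$$\mathcal E(f):=\langle f,(I-\mathsf K)f\rangle=\tfrac12\mathbb E\int|f\circ\Phi_w-f|^2dm.$$

*Step 2: cutoffs of small energy.* Put $\rho=|z|$ in (4) and $\rho=\sqrt{\min(P,Q)}$ in (5). Let $\rho^+$ be its value after one sample of any admissible torque. Always $|\rho^+-\rho|\le C$. We claim that, for $N\ge2$,

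$$\int_{1\le\rho\le N}|\rho^+-\rho|^2dm\le CN^2\log N.\tag{17}$$

In (4), $|\rho^+-\rho|\le\bar\tau|\int_0^1\exp(\mathrm i\int_0^t\nu)\,dt|$. Since $\lambda\ne0$, integration by parts bounds this by $C\min(1,1/|m_3|)$. This gives (17).

In (5), $D$ changes over one sample by at most $C(\|x\|+1)$. Fix a large $C_2$. On the set where $\rho\le N$ and $|D|\le C_2(\|x\|+1)$, the identity $\|x\|^2=\rho^2+|D|$ gives $\|x\|\le CN$ and $|pq|\le CN$. This set has volume $O(N^2\log N)$.

Where $|D|>C_2(\|x\|+1)$, the value of $D$ changes by at most a factor 2, and we may assume $x\in\mathcal C_3$. For $\rho\ge1$, the functions $\alpha,\mu$ and the fractions in (8) are all $O(\rho/\sqrt D)$ during the sample. By (8), so are $\int x_1dt$ and $\int x_2dt$. The torque is constant, so (7) gives $|\rho^+-\rho|\le C/\sqrt D$.

Now use $D\ge\|x\|$ where $\|x\|\le2N$, and $D\ge3x_3^2/4$ elsewhere. These regions contribute $O(N^2)$ and $O(N)$, which proves (17).

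Let $F=1$ on $[0,N']$ and $F=0$ on $[N'',\infty)$. In between, let $F'(\rho)=-\beta/(\rho\log\rho)$, where $1/\beta=\log\log N''-\log\log N'$. For large $N'$, summing (17) over dyadic ranges gives

$$\int|F(\rho^+)-F(\rho)|^2dm\le C(\beta+\beta^2).$$

This tends to zero as $N''\to\infty$.

Multiply $F(\rho)$ by a cutoff in $|m|$ that falls linearly from 1 to 0 on $[\Lambda,2\Lambda]$. The set $\{\rho\le N''+C,\ |m|\le2\Lambda+C\}$ has volume $O(\Lambda)$ for fixed $N''$. So the cutoff adds a term whose squared $L^2$ norm is $O(1/\Lambda)$. The triangle inequality and volume preservation extend these bounds from one sample to $n$ samples.

Thus, for every bounded set $B$, there are functions $f=\Pi f\in L^2$ with $f=1$ on $B$ and $\mathcal E(f)$ arbitrarily small.

*Step 3: the ideal chain reaches $|m|<1$.* Let $T_B\ge0$ be the hitting time of a bounded Borel set $B$. For $0<\theta<1$ put $u(m)=\mathbb E_m\theta^{T_B}$. Then $u\le\sum_i\theta^i\mathsf K^i1_B$, so $u\in L^2$. Also $u=1$ on $B$, and $(I-\theta\mathsf K)u=0$ off $B$.

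By self-adjointness, $u$ minimizes $\langle f,(I-\theta\mathsf K)f\rangle$ among functions equal to 1 on $B$. The minimum is

$$\int_B(1-\theta\mathsf Ku)\,dm\ge\int_B\mathbb P_m(\text{no return to }B)\,dm.$$

Let $\theta\to1$ and use Step 2. Almost every point of $B$ returns to $B$ almost surely. Since Lebesgue measure is invariant, it returns infinitely often.

From every point, the set $\{|m|<1\}$ is reached with positive probability. Indeed, the random words can follow the word of Lemma 1(b) closely, and $\Pi$ gives positive mass to every neighborhood of its starting point. Let $B_i$ consist of the points with $|m|\le i$ from which this set is reached within $i$ rounds with probability at least $1/i$. The sets $B_i$ cover $\mathbb R^3$, and infinitely many returns to one of them force success almost surely. So success is almost sure from almost every point.

For every $m$, the analytic map $w\mapsto\Phi_w(m)$ is onto $\mathbb R^3$ by Lemma 1(a). By Sard's theorem it has a regular point, so it is a submersion almost everywhere. The initial random word therefore produces an absolutely continuous law. Hence success is almost sure from every point.

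*Step 4: finite coasts.* Suppose the lemma fails. Then there are $(J_i,m_i)\to(J,m)\in\mathcal Z$ for which it fails with $k=M=M_i\to\infty$.

The period of a free orbit is homogeneous of degree $-1$, so it is irrational for almost every starting point $m^*$. Take such a point and any sequence $m_i^*\to m^*$. Consider the laws after a random coast from $(J_i,m_i^*)$ with parameter $M_i$. Any weak limit is invariant under the free time-one map of $J$. It is supported on the orbit of $m^*$, because energy and $|m|$ are conserved and orbits are connected. An irrational rotation has only one invariant probability measure, so the limit is the law given by $\Pi$.

The ideal law before every coast is absolutely continuous. By induction, the joint laws over any fixed number of rounds therefore converge weakly to the ideal ones. Success within a fixed number of rounds is an open event. By Step 3, its ideal probability exceeds $1/2$ for some such number. The same then holds for large $i$, a contradiction. ∎

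*Proof of Theorem 3.* Tune $s$ to $w_0$ on $\mathcal K_1$. A random word is close to $w_0$ with some probability $p_0>0$. If it starts at $|m|\le1$, it then rings the alarm whatever the admissible noise.

Let $r_j$ be $j$ plus a deterministic bound on the impulse of the stages before stage $j$. That stage has two parts.

1. Take a finite 1-net of the ball of radius $r_j$. For each point $m^*$ of the net, apply admissible torques until the vector sum of all torques in this stage equals $-m^*$. Then apply $w_0$.
2. Let $\mathcal Z_j$ consist of the pairs with $J\in\mathcal J$ whose extreme moments differ by at least $1/j$, and with $|m|$ at most $r_j$ plus the impulse of part 1. Take $k,M$ from Lemma 8. Apply a random word and $k+1$ rounds.

If $J$ is spherical, then $\dot m=\tau$, and part 1 rings the alarm once $j\ge|m(0)|$. Otherwise, for all large $j$, part 2 starts in $\mathcal Z_j$. It rings the alarm with conditional probability at least $p_0/2$, on an event determined by the random torques alone. So the alarm rings almost surely, and Lemma 4 applies. ∎

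## V. Illustrative Example

The following calculations are analytic; no simulations are reported.

Take $R_d=I$, $R(0)=I$ and $\Omega(0)=(4\pi/h)\mathbf e_3$, with $\mathbf e_3$ a principal axis. Every exact quaternion sample is the identity. Initialize Algorithm 1 of [1] with identity quaternions, zero rate estimate and zero torque. All its correction terms vanish, and the body spins forever. For $h=10$ s, this happens at $72^\circ$ per second.

To see how torque removes the ambiguity, take $J=I$, $h=1$, $R(0)=I$ and $\Omega(0)=2\pi k\mathbf e_3$ with $k\in\mathbb Z$. Apply $\epsilon\mathbf e_1$ for one sample. To first order in $\epsilon$, the rotation vector of $R(1)$ is

$$\epsilon\int_0^1t\exp(2\pi kt[\mathbf e_3]_\times)\mathbf e_1\,dt=\begin{cases}\epsilon\,\mathbf e_1/2,&k=0,\\-\epsilon\,\mathbf e_2/(2\pi k),&k\ne0.\end{cases}$$

This response determines both the size and the sign of the hidden spin, as Theorem 1 suggests. For large $|k|$, however, it falls below any fixed noise level. This is why Theorems 2 and 3 search before they estimate.

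## VI. Conclusion

For an undisturbed, fully actuated rigid body, no sampling period or positive torque bound limits the spin from which a constant attitude can be acquired without a gyroscope. This remains true under a small noise level independent of the initial state. Acquisition is deterministic for known inertia, and almost sure when only bounds on the inertia are known. For known inertia, slow references and the disturbances specified in Theorem 2 are also allowed.

These results establish what is possible rather than give a flight-ready design. The tolerances come from compactness, the observer solves a nonconvex fit, and Theorem 3 gives no time bound. Explicit tolerances and the optimal acquisition time for triaxial bodies are not determined here.
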